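\documentclass[citeauthoryear]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Potentials, Revenue Equivalence and Budgets:\\ Short Proofs and Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider dominant-strategy mechanisms with finitely many outcomes, for players whose values and hard budgets are both private. We give short proofs of the two main characterizations of Mu'alem (2014), making explicit the hypotheses that the original proofs use tacitly.

Suppose that budgets cannot be over-reported and that each outcome has a least budget at which it is chosen. Then a social choice function is implementable with one price per outcome if and only if an associated graph has no negative cycle.

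When any report is allowed, a generically implementable function satisfies revenue equivalence if and only if distances in this graph are antisymmetric within each budget level, provided that genericity holds with a uniform margin or that the set of budgets is closed. The proof replaces an analysis of strongly connected components by a single convex combination. Examples show that both theorems fail if these provisos are dropped.
\end{abstract}

\section{Introduction}

A bidder may value an outcome at more than she is able to pay. Such limits change both the optimal way to sell a good (Che and Gale 2000) and the range of truthful auctions (Borgs et al.\ 2005). They also create a technical difficulty. A price determines who can afford an outcome, so the list of incentive constraints depends on the prices themselves.

Without budgets the constraints are fixed, and shortest paths describe their solutions. Rochet (1987) showed that a social choice function is implementable exactly when it is cyclically monotone, that is, when an associated graph has no negative cycle. Heydenreich et al.\ (2009) showed that its payments are unique up to a constant exactly when distances in that graph are antisymmetric. Kos and Messner (2013) treated both questions through the largest and smallest implementing transfers.

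Mu'alem (2014), cited below as [M], extended these two characterizations to private budgets. Theorem~2 of [M] concerns implementability when budgets cannot be over-reported. Theorem~4 of [M] concerns revenue equivalence under arbitrary reports and a genericity assumption. The first is proved by decomposing cycles and passing to an auxiliary graph. The second is proved by perturbing prices on a strongly connected component of a further graph. Carbajal and Mu'alem (2020) later developed the network approach to both questions for a seller with several items.\footnote{We have not had access to the full text of that article. Our comparisons of proofs, and our corrections, refer to [M].}

In this paper we derive both characterizations from one polytope $Q$ of price vectors. Subtracting a constant from a distance function gives a point of $Q$, and this yields the cycle characterization. For revenue equivalence, we show that genericity supplies a point of $Q$ near which affordability does not depend on prices. Near that point the implementing prices coincide with $Q$, and convexity finishes the proof. The argument also decides whether the price difference between \emph{any} two outcomes is determined, whereas [M] treats outcomes at the same budget level.

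The ``only if'' directions of the two theorems are false as printed, so we do not prove them verbatim. The original proof of Theorem~2 assumes that payments depend only on the outcome and that certain infima are attained. The original proof of Theorem~4 assumes that a family of strict inequalities holds with a common margin. We prove both theorems under these assumptions, and we show by example that none of the three can simply be omitted. For Theorem~4 we also show that no margin is needed if the set of budgets is closed. The ``if'' directions are proved with no added hypothesis.

\subsection{Organization of this paper}
Section~\ref{sec:warm} proves the one fact about graphs that we need. Section~\ref{sec:impl} applies it to implementability, and Section~\ref{sec:re} to revenue equivalence. Section~\ref{sec:ex} contains the counterexamples. Proofs not given in the text are in the Appendix. No proof relies on an outside result.

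\section{Warm-up: Characterizing Bounded Potentials}\label{sec:warm}

\subsection{The Setting}
Let $X$ be a nonempty set, possibly infinite, and let $\theta:X\to[0,\infty)$ and $\delta:X\times X\to[-\infty,\infty]$. Let $Q$ be the set of $p\in\R^X$ such that
\begin{equation}\label{eq:Q}
0\le p_x\le\theta(x)\quad\text{and}\quad p_x-p_y\le\delta(x,y)\qquad\text{for all }x,y\in X.
\end{equation}
The set $Q$ is convex. It is also closed under the coordinatewise maximum $q$ of finitely many of its points: if $p$ is the one with $p_x=q_x$, then $q_x-q_y\le p_x-p_y$.

Let $G$ be the complete directed graph on $X$ with arc lengths
\[
l(x,y)=\min\{\delta(x,y),\,\theta(x)\}.
\]
Paths are finite, may repeat nodes, and may be empty. A cycle is a closed path. We write $\Delta(x,y)$ for the infimum of the lengths of paths from $x$ to $y$.

\subsection{The Characterization}
Solving difference constraints by distances is classical (Rochet 1987; Cormen et al.\ 2009, Section~24.4), as is the extremality of these solutions (Heydenreich et al.\ 2009; Kos and Messner 2013). The truncation by $\theta$ is from [M]. We observe that, with this truncation, a translation is enough to meet both bounds in~(\ref{eq:Q}).

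\begin{lemma}\label{lem:pot}
The set $Q$ is nonempty if and only if $G$ has no negative cycle. In that case $\max_{p\in Q}(p_a-p_b)=\Delta(a,b)$ for all $a,b\in X$.
\end{lemma}

\begin{proof}
If $p\in Q$, then $p_x-p_y\le p_x\le\theta(x)$, so $p_x-p_y\le l(x,y)$. Summing along paths shows that no cycle is negative and that $p_a-p_b\le\Delta(a,b)$.

Conversely, suppose that no cycle is negative. Fix $b$ and put $d_x=\Delta(x,b)$. A path from $x$ to $b$ is closed by the arc $(b,x)$, so $-\theta(b)\le d_x\le\theta(x)$. Moreover $d_b=0$ and $d_x-d_y\le l(x,y)$. Define
\[
p_x=d_x-\inf_y d_y=\sup_y\,(d_x-d_y).
\]
Then $0\le p_x\le\theta(x)$ and $p_x-p_y=d_x-d_y\le\delta(x,y)$. Thus $p\in Q$, and $p_a-p_b=\Delta(a,b)$ for every $a$.\qed
\end{proof}

\section{Characterizing Implementability with Private Budgets}\label{sec:impl}

\subsection{The Model}
We use the model of [M]. Payments can be chosen independently for each player and each profile of the other players' reports. We therefore fix one player and one such profile. With several players, all hypotheses and conclusions apply to each such pair.

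The set $\A$ of outcomes is finite. A \emph{type} $t=(v,B)$ consists of a valuation $v\in\V\subseteq\R_+^{\A}$ and a budget $B\in\B\subseteq[0,\infty]$. A social choice function is a map $f:\V\times\B\to\A$. We discard unused outcomes, so that $f$ is onto.

\begin{definition}\label{def:impl}
A payment function $p:\V\times\B\to\R$ {\rm implements} $f$ if every type $t=(v,B)$ satisfies
\begin{gather}
0\le p(t)\le\min\{v(f(t)),\,B\},\label{eq:bounds}\\
v(f(t))-p(t)\ge v(f(t'))-p(t')\quad\text{for all types $t'$ with }p(t')\le B.\label{eq:ic}
\end{gather}
It implements $f$ {\rm without over-reporting} if this holds with~(\ref{eq:ic}) restricted to $t'=(v',B')$ with $B'\le B$. It is a {\rm price vector} if $p(t)=p_{f(t)}$ depends only on the outcome.
\end{definition}

Condition~(\ref{eq:bounds}) combines no positive transfer, individual rationality and budget feasibility. Condition~(\ref{eq:ic}) is incentive compatibility.

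\subsection{Necessary and Sufficient Conditions}
Following [M], define for $a,b\in\A$
\begin{align*}
\beta(a)&=\inf\{B \mid f(v,B)=a\},\\
\theta(a)&=\inf\{\min\{v(a),B\}\mid f(v,B)=a\},\\
\delta(a,b)&=\inf\{v(a)-v(b)\mid f(v,B)=a,\ B\ge\beta(b)\}.
\end{align*}
The infima range over types, including those with $B=\infty$ if there are any, and $\inf\emptyset=\infty$. From now on $Q$, $G$ and $\Delta$ refer to these data, with $X=\A$. Thus $G$ is the graph $G_{f,\B}$ of [M]. We need one more quantity:
\[
m(a)=\sup\{B\in\B\mid B<\beta(a)\},\qquad\text{where }\sup\emptyset=-\infty.
\]
We write $p>m$ if $p_a>m(a)$ for every $a$.

\begin{lemma}\label{lem:prices}
The following hold.
\begin{enumerate}
\item[(a)] Every payment function that implements $f$ is a price vector in $Q$.
\item[(b)] Every $p\in Q$ implements $f$ without over-reporting. If all the infima $\beta(a)$ are attained, no other price vector does so.
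\item[(c)] Every $p\in Q$ with $p>m$ implements $f$.
\end{enumerate}
\end{lemma}

Part~(a) contains the taxation principle of Borgs et al.\ (2005), and its inequalities appear in [M]. We can now give Theorems~1 and~2 of [M], the latter with its tacit hypotheses.

\begin{theorem}\label{thm:impl}
Let $f:\V\times\B\to\A$ be a social choice function.
\begin{enumerate}
\item[(a)] If $f$ is implementable, then $G$ has no negative cycle.
\item[(b)] If $G$ has no negative cycle, then some price vector implements $f$ without over-reporting. The converse holds if all the infima $\beta(a)$ are attained.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:pot}, $G$ has no negative cycle exactly when $Q\neq\emptyset$. Apply parts (a) and (b) of Lemma~\ref{lem:prices}.\qed
\end{proof}

Examples~\ref{ex:tax} and~\ref{ex:inf} show that the converse in~(b) needs both the restriction to price vectors and the attainment of the infima. Two further statements follow by giving Lemma~\ref{lem:pot} different data. The first is Proposition~2 of [M], which together with Theorem~\ref{thm:impl}(a) gives Theorem~3 of [M]. The second is a characterization that needs neither restriction, at the cost of a larger graph.

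\begin{proposition}\label{prop:var}
(a) Define $\widehat G$ like $G$, omitting the condition $B\ge\beta(b)$ from $\delta(a,b)$. If $\widehat G$ has no negative cycle, then $f$ is implementable.

(b) For types $t=(v,B)$ and $t'=(v',B')$, let $\theta^*(t)=\min\{v(f(t)),B\}$. Let $\delta^*(t,t')=v(f(t))-v(f(t'))$ if $B'\le B$, and $\delta^*(t,t')=\infty$ otherwise. Then $f$ is implementable without over-reporting if and only if the complete graph on types with lengths $\min\{\delta^*(t,t'),\theta^*(t)\}$ has no negative cycle.
\end{proposition}

\section{Revenue Equivalence with Budgets}\label{sec:re}

In this section any report is allowed. Let $P$ be the set of payment functions that implement $f$. By Lemma~\ref{lem:prices},
\begin{equation}\label{eq:sandwich}
\{p\in Q\mid p>m\}\ \subseteq\ P\ \subseteq\ Q.
\end{equation}

\begin{definition}[Revenue Equivalence]
An implementable $f$ satisfies {\rm revenue equivalence} if $p_a-p_b$ is constant on $P$ whenever $\beta(a)=\beta(b)$.
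\end{definition}

\subsection{Assumptions}
The next definition restates Definitions~7 and~8 of [M].

\begin{definition}[Generic Implementation]
A vector $p\in P$ is {\rm generic at} $a$ if the following hold for all $x,y\in\A$ with $\beta(x)=\beta(a)$.
\begin{description}
\item[(G1)] If $\beta(x)>0$, then $0<p_x<\theta(x)$.
\item[(G2)] If $\beta(y)<\beta(x)$, then $p_x-p_y\ne\delta(x,y)$.
\item[(G3)] If $\beta(y)>\beta(x)$, $f(v,B)=x$ and $v(x)-v(y)\ge p_x-p_y$, then the last inequality is strict.
\end{description}
The function $f$ is {\rm generically implementable} if for each $a$ some vector is generic at~$a$.
\end{definition}

We need \emph{either one} of the following two conditions.
\begin{description}
\item[(U)] For each $a$, some vector $p$ generic at $a$ also satisfies $p_x-p_y\ne\delta(x,y)$ whenever $\beta(y)>\beta(x)=\beta(a)$.
\item[(C)] The set $\B\setminus\{\infty\}$ is closed in $\R$.
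\end{description}
The proof in [M] extracts from (G3) one margin $\epsilon>0$ that serves all valuations. Such a margin implies~(U). Indeed, since $p\in Q$, condition (G3) applies to every type in the infimum $\delta(x,y)$, which is then at least $p_x-p_y+\epsilon$. In particular, (U) follows from generic implementability when $\V$ is finite. Condition~(C) allows arbitrary $\V$ and asks for no margin. Example~\ref{ex:re} shows that the theorem can fail when neither condition holds.

\subsection{Characterization}

\begin{theorem}[Characterization of Revenue Equivalence]\label{thm:re}
Let $f$ be generically implementable, and assume (U) or (C). For all $a,b\in\A$, the difference $p_a-p_b$ is constant on $P$ if and only if $\Delta(a,b)=-\Delta(b,a)$. In particular, $f$ satisfies revenue equivalence if and only if
\[
\Delta(a,b)=-\Delta(b,a)\quad\text{whenever }\beta(a)=\beta(b).
\]
The ``if'' directions hold for every implementable $f$.
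\end{theorem}

The proof in [M] treats the zero budget level separately. At a positive level it forms the graph of tight constraints, shows that this graph has several strongly connected components, and raises prices on a sink component. It then checks incentive compatibility in four cases.

Our proof uses instead the fact that the type space is a product: a valuation that receives $a$ also occurs with every budget below $\beta(a)$. At prices generic at $a$, these poorer types strictly prefer $a$ to what they receive, so they cannot afford it. This leads to a point $q\in Q$ with $q>m$. By~(\ref{eq:sandwich}), a short step from $q$ towards any point of $Q$ stays in $P$. Hence $P$ and $Q$ satisfy the same linear equations, and Lemma~\ref{lem:pot} says which price differences are constant on $Q$. From the argument of [M] we keep one idea, used only under~(U): strict inequalities leave room to raise prices.

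\section{Examples}\label{sec:ex}

The first two examples are implementable without over-reporting although $G$ has a negative cycle. They contradict the printed form of Theorem~2 of [M].

\begin{example}\label{ex:tax}
{\rm
A seller who can rule out over-reporting can discriminate by budget (compare Che and Gale 2000), so the taxation principle fails. Let $\A=\{a,b\}$ and $\B=\{1,2\}$. Let $\V=\{v_0,v_1,v_2\}$, where $v_s(a)=s$ and $v_s(b)=0$. Every type with budget $2$ receives $a$ for free. At budget $1$, the valuation $v_2$ receives $a$ and pays $1$, while $v_0$ and $v_1$ receive $b$ for free.

Types with budget $2$ can do no better, and types with budget $1$ respond optimally to a posted price. So these payments implement $f$ without over-reporting. The infima $\beta(a)=\beta(b)=1$ are attained, yet $l(a,b)=0$ and $l(b,a)=-1$.
}
\end{example}

\begin{example}\label{ex:inf}
{\rm
Let $\A=\{a,b\}$, $\B=[0,1]$ and $\V=\{v\}$, where $v(a)=1$ and $v(b)=0$. Let $f(v,0)=b$, and $f(v,B)=a$ for $B>0$. The zero price vector implements $f$ without over-reporting. Here $\beta(a)=0$ is not attained, and again $l(a,b)=0$ and $l(b,a)=-1$.
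}
\end{example}

The last example contradicts the printed form of Theorem~4 of [M].

\begin{example}\label{ex:re}
{\rm
Order the outcomes as $(z,a,b,c)$ and let $\B=[3,4)\cup\{5,7\}$. The valuations are
\[
u_s=(3,6,0,s),\quad u'_s=(3,0,6,s)\quad(8<s<9),\qquad w=(3,0,0,10).
\]
Every type with $B<4$ receives $z$. For $B\in\{5,7\}$ let $f(u_s,B)=a$ and $f(u'_s,B)=b$. Finally, let $f(w,5)=z$ and $f(w,7)=c$. Then $\beta=\theta=(3,5,5,7)$, and the example is symmetric in $a$ and $b$.

\emph{The function is generically implementable.} For $p=(2,4,4,7)$ and $p'=(0,3,3,6)$ the net values are
\begin{align*}
u_s-p&=(1,2,-4,s-7), & w-p&=(1,-4,-4,3),\\
u_s-p'&=(3,3,-3,s-6), & w-p'&=(3,-3,-3,4),
\end{align*}
and symmetrically for $u'_s$. Under either vector every type receives a best affordable outcome, so $p,p'\in P$. The vector $p$ is generic at $z$, $a$ and $b$. Indeed, (G1) is clear, and (G2) holds because $\delta(a,z)=3\neq p_a-p_z$. Condition (G3) holds because, at prices $p$, no valuation ties $z$ or $c$ with another outcome. The vector $p'$ is generic at $c$, since $0<6<7$ and the only valuation that receives $c$, namely $w$, strictly prefers it to all other outcomes.

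\emph{Revenue equivalence holds.} Let $r\in P$. The type $(u_s,7)$ can afford $c$, so $r_a\le 6-s+r_c\le13-s$. Letting $s\to9$ gives $r_a\le4$, and likewise $r_b\le4$. Suppose that $r_a<r_b$. Then some $B\in[3,4)$ is at least $r_a$. Since $(u_s,B)$ receives $z$, we get $r_a\ge r_z+3$. Since $(u'_s,5)$ receives $b$ and can afford $z$, we get $r_b\le r_z+3$, a contradiction. By symmetry $r_a=r_b$, and no other two outcomes have the same value of $\beta$.

\emph{Antisymmetry fails.} We have $\delta(z,a)=3$, $\delta(b,a)=6$ and $\delta(c,a)=10$. So lowering $p_a$ from $4$ to $3$ keeps $p$ in $Q$. Lemma~\ref{lem:pot} gives $\Delta(b,a)\ge1$, and by symmetry $\Delta(a,b)\ge1$.
}
\end{example}

\section*{References}
\begingroup\small
\begin{description}
\item[] C. Borgs, J. Chayes, N. Immorlica, M. Mahdian and A. Saberi (2005). Multi-unit auctions with budget-constrained bidders. In \emph{Proc.\ 6th ACM Conference on Electronic Commerce}, 44--51.
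\item[] J. C. Carbajal and A. Mu'alem (2020). Selling mechanisms for a financially constrained buyer. \emph{Games and Economic Behavior} 124, 386--405.
\item[] Y.-K. Che and I. Gale (2000). The optimal mechanism for selling to a budget-constrained buyer. \emph{Journal of Economic Theory} 92, 198--233.
\item[] T. H. Cormen, C. E. Leiserson, R. L. Rivest and C. Stein (2009). \emph{Introduction to Algorithms}, 3rd edition. MIT Press.
\item[] B. Heydenreich, R. M\"uller, M. Uetz and R. V. Vohra (2009). Characterization of revenue equivalence. \emph{Econometrica} 77, 307--316.
\item[] N. Kos and M. Messner (2013). Extremal incentive compatible transfers. \emph{Journal of Economic Theory} 148, 134--164.
\item[] A. Mu'alem (2014). Monotonicity, revenue equivalence and budgets. arXiv:1404.7784. Cited as [M].
\item[] J.-C. Rochet (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics} 16, 191--200.
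\end{description}
\endgroup

\section{Appendix: Proofs}

\subsection{Proof of Lemma~\ref{lem:prices}}
By the definitions of $\theta$ and $\delta$, a price vector lies in $Q$ exactly when it satisfies~(\ref{eq:bounds}) and
\[
v(a)-p_a\ge v(b)-p_b\quad\text{whenever $f(v,B)=a$ and $\beta(b)\le B$.}
\]
It remains to compare the condition $\beta(b)\le B$ with the condition that a type with budget $B$ can obtain and afford $b$.

(a) If two types received the same outcome at different payments, the one who pays more could afford to imitate the other, and would gain. So $p$ is a price vector. By~(\ref{eq:bounds}) we have $p_b\le\beta(b)$, so $\beta(b)\le B$ implies $p_b\le B$.

(b) Under~(\ref{eq:bounds}), a report $(v',B')$ with $B'\le B$ is affordable, and its outcome $b$ has $\beta(b)\le B$. If the infima are attained, every $b$ with $\beta(b)\le B$ is the outcome of such a report.

(c) If $p_b\le B$, then $m(b)<B$, and hence $\beta(b)\le B$.\qed

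\subsection{Proof of Proposition~\ref{prop:var}}
In~(a), Lemma~\ref{lem:pot} gives a price vector that satisfies~(\ref{eq:bounds}) and under which every type weakly prefers its own outcome to every other, affordable or not. In~(b), the system~(\ref{eq:Q}) for $\theta^*$ and $\delta^*$ is Definition~\ref{def:impl} without over-reporting, because $p(t')\le B'\le B$ makes every permitted report affordable. Apply Lemma~\ref{lem:pot} with $X=\V\times\B$.\qed

\subsection{Proof of Theorem~\ref{thm:re}}

\begin{claim}
There is $q\in Q$ with $q>m$.
\end{claim}

\begin{proof}
Since $Q$ is closed under finite maxima, it suffices to find, for each $a$, a point of $Q$ whose $a$-coordinate exceeds $m(a)$. Let $p\in P\subseteq Q$ be generic at $a$, chosen as in (U) if (U) holds. We may assume that some budget lies below $\beta(a)$, since otherwise $m(a)=-\infty$. In particular $\beta(a)>0$.

Choose a type with $f(v,B)=a$. Take any $B'\in\B$ with $B'<\beta(a)$, and let $z=f(v,B')$. Then $\beta(z)\le B'<\beta(a)\le B$, so (G2) gives
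\[
p_a-p_z<\delta(a,z)\le v(a)-v(z).
\]
The type $(v,B')$ thus strictly prefers $a$ to its own outcome, and~(\ref{eq:ic}) forces $B'<p_a$. Taking the supremum over $B'$ and using (G1), we obtain
\[
m(a)\le p_a<\beta(a).
\]

Under (C), $m(a)$ is itself one of the budgets $B'$, so $m(a)<p_a$.

Under (U), add $\epsilon>0$ to the prices of all outcomes in $L=\{x\mid\beta(x)=\beta(a)\}$. The only constraints of~(\ref{eq:Q}) that become tighter are $p_x\le\theta(x)$ and $p_x-p_y\le\delta(x,y)$ with $x\in L$ and $y\notin L$. These finitely many inequalities are strict by (G1), (G2) and (U). So for small $\epsilon$ the new vector lies in $Q$, and its $a$-coordinate exceeds $m(a)$.\qed
\end{proof}

By Lemma~\ref{lem:pot}, the largest and smallest values of $p_a-p_b$ on $Q$ are $\Delta(a,b)$ and $-\Delta(b,a)$. If they agree, the difference is constant on $P\subseteq Q$. This uses only implementability.

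Conversely, suppose that the difference is constant on $P$. Take $q$ from the claim and any $r\in Q$. For small $\epsilon>0$, both $q$ and $(1-\epsilon)q+\epsilon r$ lie in $Q$ and exceed $m$, so both lie in $P$ by~(\ref{eq:sandwich}). Hence $r_a-r_b=q_a-q_b$. The difference is therefore constant on $Q$, which means that $\Delta(a,b)=-\Delta(b,a)$.\qed

\end{document}
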